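\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\leak}{\mathrm{leak}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Finite Key Limits for Information Reconciliation with Regular LDPC Codes of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tomamichel, Martinez-Mateo, Pacher and Elkouss gave a Gaussian approximation for the least leakage of one-way information reconciliation. They conjectured that practical codes obey the same formula, with its two leading terms multiplied by constants $\xi_1,\xi_2\ge1$. We determine both terms for random regular low-density parity-check codes of fixed, sufficiently large degrees, under independent bit flips and optimal decoding. In particular, we prove a Gaussian scaling law for the maximum likelihood block error probability of these codes on the binary symmetric channel. For a fixed code we find $\xi_2>\xi_1>1$, and as the degrees grow the two constants are tied by a simple relation. If instead the bit error rate is fixed at or above the threshold of the code and the syndrome is extended by hash bits, then $\xi_2<1$.
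\end{abstract}

\section{Introduction}

In quantum key distribution (QKD)~\cite{bb84} two parties, Alice and Bob, turn measurement results into a secret key by classical post-processing. After sifting and parameter estimation they hold raw keys $X^n$ and $Y^n$ that differ in a fraction of about $Q$ of the positions. \emph{Information reconciliation} (IR) removes these differences over a public channel, and \emph{privacy amplification} must then compensate for what was disclosed. A finite key analysis therefore needs to know the amount disclosed, the \emph{leakage}, at block length $n$ and failure probability $\eps$.

Tomamichel, Martinez-Mateo, Pacher and Elkouss~\cite{tmpe} showed that for independent bit flips the best one-way protocol satisfies
\begin{equation}\label{eq:fit}
 \leak\approx \xi_1\, n h(Q)+\xi_2\sqrt{n v(Q)}\;\Phi^{-1}(1-\eps)
\end{equation}
with $\xi_1=\xi_2=1$, up to $O(\ln n)$. Here $h$ is the binary entropy, $v(Q)=Q(1-Q)h'(Q)^2$, and $\Phi$ is the standard normal distribution function. For unrestricted codes the logarithmic term is now known as well~\cite{cek}. Implementations, however, commonly use low-density parity-check (LDPC) codes. It was conjectured in~\cite{tmpe} that~\eqref{eq:fit} remains a good approximation for practical codes, with constants $\xi_1,\xi_2\ge1$ determined by the coding scheme alone. The evidence consisted of fits to simulations.

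We ask how far the limit of~\cite{tmpe} moves when the syndrome comes from a sparse matrix, while Bob may use any decoder. For random regular matrices of fixed, sufficiently large degrees we answer this to second order (Sec.~\ref{sec:limits}). The form of~\eqref{eq:fit} is then correct as an asymptotic expansion. The value of $\xi_2$, however, depends on which parameters are held fixed, and it can lie on either side of one. The proofs are in Sec.~\ref{sec:proofs}. We compare with the fits of~\cite{tmpe} in Sec.~\ref{sec:num} and list the cases that remain open in Sec.~\ref{sec:concl}.

\section{Fundamental limits for sparse reconciliation}\label{sec:limits}

Logarithms are natural and leakage is measured in nats. Bob's key $Y^n$ is uniform on $\FF^n$ and $X^n=Y^n\oplus E$. The error pattern $E$ is independent of $Y^n$ and has i.i.d.\ Bernoulli$(Q)$ entries. We write $\rho=1-2Q$.

Alice sends $HX^n$, where $H$ is a binary $m\times n$ matrix, so that Bob learns the syndrome $S=HE$. She may append $k\ge0$ bits that are an arbitrary function of $X^n$. Thus $\leak=(m+k)\ln2$. Let $\eps_H(Q,k)$ be the least failure probability over all choices of the appended bits and all decoders. Then $\eps_H(Q,0)$ is the block error probability of the code $\ker H$ on the binary symmetric channel under maximum likelihood (ML) decoding.

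The matrix is \emph{$(l,d)$-regular} if its Tanner graph has $n$ variables of degree $l$ and $m=rn$ checks of degree $d$, where $r=l/d$. A \emph{random} $(l,d)$-regular matrix is obtained by matching the $nl$ sockets on the two sides uniformly at random and counting edges modulo two.

To first order such codes are well understood. Gallager~\cite{gallager} showed that bounded check degrees force $\xi_1>1$ (see also~\cite{su}), and thresholds under optimal decoding are known for large classes of ensembles~\cite{mont05,gmu}. A Gaussian law for the block error probability near threshold was proposed in~\cite{mont01,amru}. Amraoui \emph{et al.}~\cite{amru} proved it for iterative decoding on the erasure channel, and Ezri \emph{et al.}~\cite{emou} studied its slope for message passing on other channels. Second-order achievability is known when the degrees grow with $n$~\cite{liu}. We know of no earlier proof of a Gaussian law for ML decoding of bounded-degree codes on the binary symmetric channel.

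Our limit is expressed through the infinite $(l,d)$-regular Tanner tree. Put i.i.d.\ Bernoulli$(Q)$ errors on its variables. For a finite set $B$ of checks, let $P_B$ be the law of their syndrome $S_B$, and define
\begin{equation}\label{eq:psi}
 \Psi_A:=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\ln\big(2^{|B|}P_B(S_B)\big).
\end{equation}
Two checks are \emph{adjacent} if they share a variable. Fix a check $o$ and set
\begin{equation}\label{eq:g}
 g_1(Q):=\sum_{A\ni o}\frac{\Exp\Psi_A}{|A|},\qquad
 g_2(Q):=\sum_{A\ni o}\sum_{B}\frac{\Cov(\Psi_A,\Psi_B)}{|A|},
\end{equation}
where $A$ and $B$ run over finite, nonempty, connected sets of checks. The entropy and its variance are replaced by
\begin{equation}\label{eq:star}
 h_*:=h+rg_1,\qquad v_*:=v+2r\,Q(1-Q)\,h'g_1'+rg_2 .
\end{equation}

\begin{theorem}\label{th:main}
Let $I\subset(0,\frac12)$ be a closed interval and let $r\in(0,1)$ be rational. There is a $d_0=d_0(I,r)$ such that the following holds for each fixed $d\ge d_0$ with $l=rd$ an integer. The series~\eqref{eq:g} converge on $I$, $g_1$ is continuously differentiable, and $v_*>0$. With probability tending to one as $n\to\infty$, a random $(l,d)$-regular matrix satisfies
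\begin{equation}\label{eq:main}
 \eps_H(Q,k)=\Phi\bigg(\frac{n h_*(Q)-(m+k)\ln2}{\sqrt{n v_*(Q)}}\bigg)+o(1),
\end{equation}
uniformly in $Q\in I$ and $k\ge0$. Moreover, every $(l,d)$-regular matrix whose Tanner graph has girth at least $\log_{ld}n$ satisfies~\eqref{eq:main} with $\ge$ in place of $=$.
\end{theorem}

So a regular matrix designed for large girth cannot beat a random one to second order.

The converse is a hypothesis testing argument as in~\cite{ppv,tmpe}. It compares the source with an auxiliary distribution proportional to $\mu(H(x\oplus y))$, in which the two keys are correlated. Whether correlated choices are useful was asked in~\cite{tmpe}. For a given sparse matrix they are, since the uncorrelated choice misses even the first-order term.

We obtain $\mu$ from the law of $S$ by deleting every Fourier mode that has a large connected component. The main step, Lemma~\ref{le:count}, bounds the number of error patterns of a given weight and syndrome by two terms. One is controlled pointwise by $\mu$, and the other in mean square. This makes the converse tight.

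Several ingredients are borrowed. Lemma~\ref{le:local} follows Dobrushin's inductive treatment of cluster expansions~\cite{dob}. Such expansions were applied to duals of LDPC codes in~\cite{km} and to expander graphs in~\cite{jkp}. Restricting the noise to a sphere before using Parseval's identity is a device from code smoothing~\cite{ddrt}.

We now specialize to two of the scenarios in which~\eqref{eq:fit} was fitted. In both, $h^{-1}(r\ln2)$ is assumed to lie in the interior of $I$. For large $d$ there is then a unique \emph{threshold} $Q^*\in I$ with $h_*(Q^*)=r\ln2$. We take a sequence of matrices that satisfies~\eqref{eq:main}, and write $o_d(1)$ for terms that vanish as $d\to\infty$ with $r$ and $I$ fixed.

\subsection{Fixed Code}

Here $k=0$, and the bit error rate moves through the waterfall region.

\begin{corollary}\label{co:code}
Let $d$ be sufficiently large, let $0<\eps<1$, and let $Q_n\in I$ solve $\eps_H(Q_n,0)=\eps$. Then~\eqref{eq:fit} holds at $Q=Q_n$ with error $o(\sqrt n)$, where
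\[
 \xi_1=\frac{h_*}{h},\qquad \xi_2=\xi_1\,\frac{h'}{h_*'}\sqrt{\frac{v_*}{v}},
\]
all functions being evaluated at $Q^*$. We have $\xi_2>\xi_1>1$ and
\begin{equation}\label{eq:rel}
 \Big(\frac{\xi_2}{\xi_1}\Big)^2=1+\big(2+o_d(1)\big)\,(\xi_1-1)\,\frac{h(Q^*)}{v(Q^*)} .
\end{equation}
\end{corollary}

The ratio $\xi_2/\xi_1$ is the width of the waterfall divided by the width caused by fluctuations of the number of errors alone. By~\eqref{eq:rel}, the first-order loss due to sparsity comes with a definite widening of the waterfall, even under ML decoding.

\subsection{Fixed Bit Error Rate}

Here $Q$ is fixed and Alice adapts the rate through $k$. The appended bits need not be sparse parities. At $Q=Q^*$ only $O(\sqrt n)$ of them are used.

\begin{corollary}\label{co:rate}
Let $d$ be sufficiently large, let $Q\in I$ with $Q\ge Q^*$, and let $0<\eps<\frac12$. The least leakage with $\eps_H(Q,k)\le\eps$ satisfies~\eqref{eq:fit} with error $o(\sqrt n)$, where
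\[
 \xi_1=\frac{h_*}{h}=1+\big(1+o_d(1)\big)\frac{r\rho^{2d}}{2h(Q)},\qquad
 \xi_2=\sqrt{\frac{v_*}{v}}=1-\big(1+o_d(1)\big)\frac{2rd\,\rho^{2d-1}}{h'(Q)} .
\]
In particular, $\xi_2<1<\xi_1$.
\end{corollary}

Read as a statement about asymptotic expansions, the conjectured inequality $\xi_2\ge1$ therefore fails for this scheme. The reason is that a block with more errors has a less biased syndrome, so less of the syndrome is wasted on it. This offsets part of the cost of the extra errors. There is no conflict with the converse of~\cite{tmpe}, because $\xi_1>1$.

\section{Notation and Definitions}

We identify sets with their indicator vectors and write $|\cdot|$ for the Hamming weight. A pattern $e$ of weight $w$ has probability $P(e)=p_w:=Q^w(1-Q)^{n-w}$, which decreases in $w$.

Let $\Delta=ld$. For a set $A$ of checks, $\bar A$ consists of $A$ and all checks adjacent to it, so $|\bar A|\le\Delta|A|$. A given check lies in at most $\Delta^{2(t-1)}$ connected sets of size $t$, as one sees by walking around a spanning tree. For a set $u$ of checks we have $\Exp(-1)^{u\cdot S}=\rho^{|uH|}$, and $|uH|$ is additive over the connected components of $u$. If $t$ checks and their variables span a tree, there are $t(d-1)+1$ such variables, and more than $t(d-2)$ of them have degree one in that tree. For such a set,
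\begin{equation}\label{eq:tree}
 |uH|\ge(d-2)|u| .
\end{equation}
Let $J=\lceil\frac1{20}\log_\Delta n\rceil$. A check is \emph{tree-like} if the ball of radius $4J$ around it in the Tanner graph is a tree.

Given a cut-off $L$, call $u$ \emph{admissible} if each of its components has at most $L$ checks. For a finite set $B$ of checks and complex $z_a,\zeta$, let
\[
 Z_B(z,\zeta):=\sum_{u\subseteq B\ \mathrm{admissible}}\zeta^{|uH|}\prod_{a\in u}z_a .
\]
When $B$ is the set of all checks and $z_a=(-1)^{s_a}$, we write $Z(s,\zeta)$. Define
\begin{equation}\label{eq:mu}
 \mu(s):=2^{-m}Z(s,\rho),\qquad F(e):=\ln\frac{\mu(He)}{P(e)} .
\end{equation}
The values of $\mu$ sum to one, since only $u=\emptyset$ survives the sum over $s$. Lemma~\ref{le:local} shows that they are positive for the matrices we consider.

Let $N_w(s)$ be the number of patterns of weight $w$ with syndrome $s$. With $K_w(\omega):=\sum_{|e|=w}(-1)^{\omega\cdot e}$, Fourier inversion gives
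\begin{equation}\label{eq:fourier}
 N_w(s)=2^{-m}\sum_{u\in\FF^m}(-1)^{u\cdot s}K_w(uH).
\end{equation}
We call $u$ \emph{balanced} if $\delta m\le|u|\le(1-\delta)m$, with $\delta$ as below. The contribution of the balanced $u$ to~\eqref{eq:fourier} is denoted $R_w(s)$.

The following constants depend only on $I$. Fix $\bar\rho<1$ larger than $\max_I\rho$, and let $\phi_\pm(\theta)=1-Q\pm Q\ee^{i\theta}$. Choose $\theta_0\in(0,1)$ and $\kappa_0>0$ such that, for all $Q\in I$,
\begin{equation}\label{eq:phi}
 |\phi_-(\theta)|<\bar\rho\,|\phi_+(\theta)|\quad(\theta\in\mathbb C,\ |\theta|\le2\theta_0),\qquad
 |\phi_+(\theta)|\le\ee^{-\kappa_0\theta^2}\quad(-\pi\le\theta\le\pi).
\end{equation}
This is possible by continuity and because $|\phi_+|^2=1-2Q(1-Q)(1-\cos\theta)$ for real $\theta$. Put
\[
 \kappa:=\min\big\{\kappa_0\theta_0^2/4,\ \tfrac1{256}\ln(1/\bar\rho),\ 10^{-4}\big\},
\]
and fix $\delta\in(0,\frac12)$ with $h(\delta)\le\kappa/2$. At most $\ee^{\kappa n/2}$ sets $u$ then have $|u|<\delta m$.

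Finally let $\tau:=16\Delta^2\bar\rho^{\,d/2}$. We take $d_0$ so large that all $d\ge d_0$ satisfy
\begin{equation}\label{eq:d0}
 \tau\le\min\{\Delta^{-22},\tfrac\kappa8\},\quad \bar\rho^{\,d/4}\le\tfrac\kappa2,\quad 64\,l\delta>1,\quad (1-2\delta)^{l-2}\le\tfrac r2,\quad 32\,\ee d\,2^{1-l/4}\le\tfrac12,
\end{equation}
and also $v_*\ge v/2$ on $I$, which Lemma~\ref{le:series} permits. In limits $n\to\infty$, implied constants may depend on $I$, $l$ and $d$, but not on $Q$, $k$ or $H$.

\section{Proofs}\label{sec:proofs}

\subsection{One-Shot Converse Bound for a Given Matrix}

\begin{proposition}\label{pr:conv}
Let $\mu$ be any positive probability distribution on $\FF^m$ and let $F(e)=\ln(\mu(He)/P(e))$. For every $H$ and every $t>0$,
\[
 \eps_H(Q,k)\ge\Pr[F(E)>k\ln2+t]-\ee^{-t}.
\]
\end{proposition}

\begin{proof}
It suffices to treat deterministic protocols. Condition on $Y^n$. Bob's output is then a function of $S$ and the $k$ appended bits, so at most $2^k$ patterns with a given syndrome lead to success. A pattern with $F(e)>k\ln2+t$ has $P(e)\le2^{-k}\ee^{-t}\mu(He)$. The successful patterns of this kind thus have total probability at most $\ee^{-t}\sum_s\mu(s)=\ee^{-t}$.
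\end{proof}

\subsection{The Auxiliary Distribution}

\begin{lemma}\label{le:local}
Suppose that $|uH|\ge\beta|u|$ for all connected $u$ with $|u|\le L$. Let $0<\rho_1<1$ be such that $\tau_1:=16\Delta^2\rho_1^{\beta}\le1$. Then no $Z_B$ vanishes on the polydisc $|z_a|\le4/\tau_1$, $|\zeta|\le\rho_1$. Take the analytic logarithm that is zero at $z=0$, and let
\[
 \Psi_A(z,\zeta):=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\ln Z_B(z,\zeta).
\]
Then $\ln Z_B=\sum_{A\subseteq B}\Psi_A$, only nonempty connected sets $A$ contribute, and $|\Psi_A|\le\tau_1^{|A|}$ whenever all $|z_a|\le1$.
\end{lemma}

\begin{proof}
We show by induction on $|B|$ that $|Z_B/Z_{B\setminus a}-1|\le1/(2\Delta)$ for $a\in B$. Since $Z_\emptyset=1$, this also gives $Z_B\neq0$. Sorting the sets $u$ by the component $\gamma$ that contains $a$, we get
\[
 Z_B=Z_{B\setminus a}+\sum_{\gamma}\zeta^{|\gamma H|}\Big(\prod_{b\in\gamma}z_b\Big)Z_{B\setminus\bar\gamma}.
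\]
The coefficient of $Z_{B\setminus\bar\gamma}$ has modulus at most $(4\Delta^2)^{-|\gamma|}$. By the induction hypothesis,
\[
 |Z_{B\setminus\bar\gamma}/Z_{B\setminus a}|\le\big(1-\tfrac1{2\Delta}\big)^{-\Delta|\gamma|}\le2^{|\gamma|}.
\]
Hence $|Z_B/Z_{B\setminus a}-1|\le\sum_{t\ge1}\Delta^{2(t-1)}(2\Delta^2)^{-t}=\Delta^{-2}$, which closes the induction.

Telescoping shows that $|\ln Z_B|\le|B|$, and that $\ln Z_B$ is real for real arguments. So $|\Psi_A|\le4^{|A|}$ on the polydisc. If $z_a=0$ for some $a\in A$, the terms of $\Psi_A$ cancel in pairs. Thus $x\mapsto\Psi_A(xz,\zeta)$ vanishes to order $|A|$ at zero, and the Schwarz lemma on $|x|\le4/\tau_1$ gives the stated bound. The formula for $\ln Z_B$ is M\"obius inversion. If $A$ splits into two nonempty parts $A_1,A_2$ with no adjacency between them, then $\ln Z_B=\ln Z_{B\cap A_1}+\ln Z_{B\cap A_2}$ for $B\subseteq A$, and so $\Psi_A=0$.
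\end{proof}

Suppose the hypothesis holds with $\beta=d/2$. Taking $\rho_1=\bar\rho$, we see that $\mu$ is positive and that
\begin{equation}\label{eq:lnZ}
 |\ln Z(s,\zeta)|\le m\sum_{t\ge1}\Delta^{2(t-1)}\tau^t\le2\tau n\qquad(|\zeta|\le\bar\rho).
\end{equation}
If $|B|\le L$, every subset of $B$ is admissible. At $z_a=(-1)^{S_a}$ and $\zeta=\rho$ we then have $Z_B=2^{|B|}P_B(S_B)$. So for $|A|\le L$ the two definitions of $\Psi_A$ agree.

For such $A$ we differentiate $\Exp\Psi_A$ in $Q$. Since $\Exp[\partial_Q\ln P_B(S_B)]=0$, only the derivative of the law of $E$ contributes, and
\begin{equation}\label{eq:score}
 Q(1-Q)\,\frac{d}{dQ}\Exp\Psi_A=\sum_j\Cov(\Psi_A,E_j).
\end{equation}

\begin{lemma}\label{le:series}
Under~\eqref{eq:d0}, the series for $g_1$ and $g_2$, and the termwise derivative of the first, converge absolutely and uniformly on $I$. Moreover,
\[
 g_1=\tfrac12\rho^{2d}+\tilde O(\rho^{3d}),\qquad g_1'=-2d\rho^{2d-1}+\tilde O(\rho^{3d}),\qquad g_2=\rho^{2d}+\tilde O(\rho^{3d}),
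\]
uniformly on $I$, where $\tilde O$ hides a fixed polynomial in $d$.
\end{lemma}

\begin{proof}
By~\eqref{eq:tree}, Lemma~\ref{le:local} applies on the tree with $L=\infty$, $\beta=d-2$ and $\rho_1=\rho$. Thus $|\Psi_A|\le\tau_1^{|A|}$, where $\tau_1=16\Delta^2\rho^{d-2}\le\tau$. By~\eqref{eq:score}, the derivative of $\Exp\Psi_A$ has modulus at most $2d|A|\tau_1^{|A|}$. The covariance of $\Psi_A$ and $\Psi_B$ has modulus at most $\tau_1^{|A|+|B|}$, and it vanishes unless $B$ meets $\bar A$. Counting connected sets gives convergence. It also shows that the terms with $|A|\ge3$ in $g_1$ and $g_1'$, and those with $|A|+|B|\ge3$ in $g_2$, sum to $\tilde O(\rho^{3d})$.

Let $x=\rho^d$. The variable $\Psi_{\{a\}}=\ln(1+(-1)^{S_a}x)$ has mean $\int_0^x\artanh t\,dt$ and variance $(1-x^2)\artanh^2x$. These give the three main terms. For adjacent checks $a,b$, the signs $(-1)^{S_a}$ and $(-1)^{S_b}$ have covariance $y=\rho^{2d-2}-\rho^{2d}$. Hence $\Cov(\Psi_{\{a\}},\Psi_{\{b\}})=y\artanh^2x=\tilde O(\rho^{4d})$. Finally, $\Exp\Psi_{\{a,b\}}$ is the mutual information of $S_a$ and $S_b$. As a function of $(x,y)$ near the origin it is analytic, nonnegative, and zero for $y=0$, so it is divisible by $y^2$. It and its derivative in $Q$ are therefore $\tilde O(\rho^{4d})$.
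\end{proof}

\subsection{Normal Approximation}

We use the following bound of Baldi and Rinott~\cite{br}. Suppose that $N$ random variables, each bounded in modulus by $b$, have a dependency graph of maximal degree $D\ge1$, and that their sum has variance $\Sigma^2$. Then the distribution function of the standardized sum differs from $\Phi$ by at most an absolute constant times $(ND^2b^3/\Sigma^3)^{1/2}$.

\begin{lemma}\label{le:clt}
Let $H$ be $(l,d)$-regular with at most $n^{1/4}$ checks that are not tree-like. Suppose that $L\ge J$ and that $|uH|\ge d|u|/2$ for all connected $u$ with $|u|\le L$. Then, uniformly in $Q\in I$ and $t\in\mathbb R$,
\[
 \Pr[F(E)>t]=\Phi\bigg(\frac{nh_*(Q)-m\ln2-t}{\sqrt{nv_*(Q)}}\bigg)+o(1).
\]
\end{lemma}

\begin{proof}
Let $\psi_a=\sum_{A\ni a,\,|A|\le J}\Psi_A/|A|$. By Lemma~\ref{le:local} and~\eqref{eq:d0}, the sets with $|A|>J$ contribute at most $n\sum_{j>J}\Delta^{-20j}\le1$ to $\ln Z(S,\rho)$. So $F(E)$ differs by at most one from
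\[
 F_0:=nh(Q)-m\ln2+h'(Q)\sum_j(E_j-Q)+\sum_a\psi_a .
\]
For a tree-like check $a$, consider
\[
 \Exp\psi_a,\qquad \sum_j\Cov(\psi_a,E_j),\qquad \sum_b\Cov(\psi_a,\psi_b).
\]
Every nonzero term in these quantities involves only sets of checks that lie, with their variables, in the ball of radius $4J$ around $a$. They therefore equal the series for $g_1$, $Q(1-Q)g_1'$ and $g_2$, truncated to sets of size at most $J$. For the second we used~\eqref{eq:score}. The truncation errors are $O(1/n)$, $o(1)$ and $o(1)$, respectively. For any other check the three quantities are $O(1)$, by the counting used in Lemma~\ref{le:series}. Hence
\[
 \Exp F_0=nh_*-m\ln2+O(n^{1/4}),\qquad \Var F_0=nv_*+o(n).
\]
Each $\psi_a$ is bounded by $2\tau$ and depends only on the errors within distance $2J$ of $a$. Joining two summands of $F_0$ when they depend on a common $E_j$ gives a dependency graph of degree $O(\Delta^{2J})=O(n^{1/10})$. The bound of Baldi and Rinott is then $O(n^{-3/20})$.
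\end{proof}

\subsection{Random Regular Matrices}

\begin{lemma}\label{le:good}
Let $L=\lfloor n/(64d)\rfloor$. With probability tending to one, a random $(l,d)$-regular matrix has the following properties.
\begin{itemize}
\item[(a)] If $|u|\le L$, then $|uH|\ge d|u|/2$. Every nonzero word in $\ker H$ has weight greater than $L$.
\item[(b)] If $L<|u|<\delta m$, then $n/128\le|uH|\le3n/4$.
\item[(c)] For every $w$, $\sum_sR_w(s)^2\le n^4\binom nw$.
\item[(d)] All but at most $n^{1/4}$ checks are tree-like.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $t\le L$ checks, put $x=td/n\le1/64$, and expose their $td$ edges one at a time. Each edge lands on a variable already reached with conditional probability at most $2x$. If this happens at most $td/4$ times, then at least $td/2$ variables are reached exactly once. It happens more often with probability at most $2^{td}(2x)^{td/4}=(32x)^{td/4}$. In the same way, $t$ fixed variables reach some check exactly once, except with probability $(32x)^{tl/4}$. On either side there are at most $(\ee d/x)^t$ sets of size $t$. So (a) fails with probability at most
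\[
 2\sum_{t=1}^{L}\Big(32\,\ee d\,(32td/n)^{l/4-1}\Big)^t .
\]
The $t$-th term is at most $2^{-t}$ by~\eqref{eq:d0}, and it tends to zero for fixed $t$. Hence the sum tends to zero.

(b) Fix $u$ and let $p=|u|/m$. The variable sockets matched to $u$ form a uniformly random set of size $pnl$. If instead each socket is selected independently with probability $p$, this size occurs with probability at least $1/(nl+1)$. So the law of $uH$ is at most $nl+1$ times the law of $n$ independent bits with mean $\frac12(1-(1-2p)^l)$. For $L<|u|<\delta m$ this mean lies between $\frac12(1-\ee^{-1/32})>0.0153$ and $\frac12$. By Hoeffding's inequality, $u$ violates (b) with probability at most $2(nl+1)\exp(-10^{-4}n)$. A union bound over at most $\ee^{\kappa n/2}$ sets proves (b).

(c) Write $x_t=1-2t/m$. The same comparison, with $\binom mt\le2^m\ee^{-mx_t^2/2}$, gives for every $\omega\in\FF^n$
\[
 \sum_{u\text{ balanced}}\Pr[uH=\omega]\le(nl+1)\,2^{m-n}\!\!\sum_{t:\,|x_t|\le1-2\delta}\!\!\exp\big(n|x_t|^l-mx_t^2/2\big).
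\]
By~\eqref{eq:d0} no exponent is positive. Parseval's identity gives
\[
 \sum_sR_w(s)^2=2^{-m}\sum_{u\text{ balanced}}K_w(uH)^2,\qquad \sum_\omega K_w(\omega)^2=2^n\binom nw .
\]
Thus $\sum_sR_w(s)^2$ has mean at most $(nl+1)(m+1)\binom nw$. Now apply Markov's inequality and a union bound over $w$.

(d) The ball of radius $4J$ around a check has $O(n^{1/10})$ edges. When they are exposed in turn, each closes a cycle with probability $O(n^{1/10}/n)$. So the expected number of checks that are not tree-like is $O(n^{1/5})$, and Markov's inequality applies.
\end{proof}

We call a matrix with these four properties \emph{good}, and use this value of $L$ in~\eqref{eq:mu}.

\subsection{Counting the Competing Error Patterns}

\begin{lemma}\label{le:count}
Let $H$ be good and $n$ large. For all $Q\in I$ and all $w$ and $s$,
\[
 N_w(s)\le\frac{4\mu(s)}{p_w}+|R_w(s)| .
\]
\end{lemma}

\begin{proof}
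We may assume $N_w(s)>0$. Every column of $H$ has parity $l$, so the bits of $s$, and of the syndrome of any pattern of weight $w$, sum to $lw$ modulo two. It follows that $u$ and its complement contribute equally to~\eqref{eq:fourier}. Furthermore,
\[
 \sum_wp_wK_w(\omega)\,\ee^{iw\theta}=\phi_+(\theta)^{n-|\omega|}\phi_-(\theta)^{|\omega|}.
\]
Together these give
\[
 p_w\big(N_w(s)-R_w(s)\big)=\frac{2^{1-m}}{2\pi}\int_{-\pi}^{\pi}\ee^{-iw\theta}G(\theta)\,d\theta,\qquad
 G:=\sum_{|u|<\delta m}(-1)^{u\cdot s}\phi_+^{\,n-|uH|}\phi_-^{\,|uH|}.
\]
It suffices to prove $|G(\theta)|\le2Z(s,\rho)$. Note that $Z(s,\rho)\ge\ee^{-\kappa n/4}$ by~\eqref{eq:lnZ} and~\eqref{eq:d0}.

First let $\theta_0\le|\theta|\le\pi$. Every $u$ in the sum has $|uH|\le3n/4$, either by (b) or because $|uH|\le dL$. Since $|\phi_-|\le1$, each term has modulus at most $\ee^{-\kappa_0\theta_0^2n/4}\le\ee^{-\kappa n}$. Hence $|G|\le\ee^{-\kappa n/2}\le Z(s,\rho)$.

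Now let $|\theta|\le\theta_0$ and put $\zeta_\theta=\phi_-(\theta)/\phi_+(\theta)$, so that $|\zeta_\theta|\le\bar\rho$. The sums $G$ and $\phi_+^nZ(s,\zeta_\theta)$ share all terms with $|u|\le L$, because $L<\delta m$. By (b), the other terms of $G$ have total modulus at most $\ee^{\kappa n/2}\bar\rho^{\,n/128}$. An admissible $u$ has $|uH|\ge d|u|/2$, by (a) applied to its components. So the other terms of $Z$ have total modulus at most
\[
 \sum_{t>L}\binom mt\bar\rho^{\,dt/2}\le\bar\rho^{\,n/256}\big(1+\bar\rho^{\,d/4}\big)^m .
\]
Both bounds are at most $\ee^{-\kappa n/2}$. Therefore
\begin{equation}\label{eq:G}
 |G(\theta)|\le|\phi_+(\theta)|^n\,|Z(s,\zeta_\theta)|+2\ee^{-\kappa n/2}.
\end{equation}

By~\eqref{eq:phi} and~\eqref{eq:lnZ}, the function $\lambda(\theta)=\ln Z(s,\zeta_\theta)$ is analytic and bounded by $2\tau n$ on the complex disc $|\theta|\le2\theta_0$. It is real for imaginary $\theta$, so $\lambda'(0)$ is purely imaginary. For real $|\theta|\le\theta_0$, Cauchy's estimates for the higher Taylor coefficients give
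\[
 \operatorname{Re}\lambda(\theta)\le\lambda(0)+\tau n\theta^2/\theta_0^2\le\lambda(0)+\kappa_0n\theta^2 .
\]
By~\eqref{eq:phi}, the first term in~\eqref{eq:G} is thus at most $Z(s,\rho)$. So is the second, for large $n$.
\end{proof}

Let $M(e):=\sum_{w\le|e|}N_w(He)$. This counts the patterns, including $e$, that have the syndrome of $e$ and are no heavier.

\begin{lemma}\label{le:list}
Let $H$ be good. Uniformly in $Q\in I$ and $T\ge n^8$,
\[
 \Pr[M(E)>T]\le\Pr\big[F(E)>\ln T-\ln(8n+8)\big]+O(n^{-2}).
\]
\end{lemma}

\begin{proof}
Let $\bar R_w=\sum_{w'\le w}|R_{w'}|$. By (c) and the Cauchy--Schwarz inequality,
\[
 p_w\sum_s\bar R_w(s)^2\le(n+1)n^4\sum_{w'\le w}p_w\binom n{w'}\le(n+1)n^4 .
\]
Both $M(e)$ and $F(e)$ depend only on $w=|e|$ and $s=He$. Since $p_{w'}\ge p_w$ for $w'\le w$, Lemma~\ref{le:count} gives $M\le4(n+1)\ee^{F}+\bar R_w(s)$.

Consider a pair $(w,s)$ with $M>T$ and $\ee^F\le T/(8n+8)$. Then $M\le2\bar R_w(s)$, and so $N_w(s)\le M\le4\bar R_w(s)^2/T$. The pair has probability $p_wN_w(s)$. Summing over all such pairs gives at most $4(n+1)^2n^4/T=O(n^{-2})$.
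\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

The claims about $g_1$, $g_2$ and $v_*$ follow from Lemma~\ref{le:series}. By choosing the constants for a slightly larger interval, we may assume that the preceding lemmas also hold at $Q^+:=Q+n^{-3/4}$.

\emph{Converse.} Good matrices satisfy the hypotheses of Lemma~\ref{le:clt} for large $n$. So do matrices of girth at least $\log_\Delta n$, with $L=J$: all their checks are tree-like, and~\eqref{eq:tree} gives the required expansion. In both cases, Proposition~\ref{pr:conv} with $t=\ln n$ and Lemma~\ref{le:clt} give the lower bound in~\eqref{eq:main}.

\emph{Achievability for $2^k\ge n^9$.} Let $H$ be good. Alice appends the value of a uniformly random $k$-bit function of $X^n$, and Bob chooses a lightest error pattern consistent with her message. The average failure probability is at most $\Pr[M(E)>2^k/n]+1/n$, and some function does as well as the average. Lemmas~\ref{le:list} and~\ref{le:clt} give the upper bound in~\eqref{eq:main}.

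\emph{Achievability for $2^k<n^9$.} In this range the right side of~\eqref{eq:main} differs by $o(1)$ from its value at $k=0$, so we may take $k=0$. We must pass from a list of polynomial size to unique decoding. Sharp threshold arguments make this passage in general~\cite{psw}, but we need it at a cost of only $o(n^{-1/2})$ in $Q$, so we argue directly.

Let $E^+$ have i.i.d.\ Bernoulli$(Q^+)$ entries. We obtain $E$ from $E^+$ by deleting each error independently with probability $1-Q/Q^+\ge n^{-3/4}$. Let $T=n^8$. Call $E^+$ \emph{safe} if $M(E^+)\le T$ and no pattern with the same syndrome is lighter than $E^+$ by more than $\ln^2n$.

Each syndrome has at most $T$ patterns with $M\le T$. If such a pattern is not safe, its probability is at most $(Q^+/(1-Q^+))^{\ln^2n}$ times that of a lightest pattern with its syndrome. Summing over syndromes and using Lemma~\ref{le:list},
\begin{equation}\label{eq:safe}
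 \Pr[E^+\text{ is not safe}]\le\Pr[M(E^+)>T]+T\Big(\frac{Q^+}{1-Q^+}\Big)^{\ln^2n}\le\Pr[F^+(E^+)>0]+o(1),
\end{equation}
where $F^+$ is the function~\eqref{eq:mu} for $Q^+$.

Now fix a safe $E^+$. If minimum weight decoding fails on $E$, some nonzero $c\in\ker H$ has $|E\cap c|\ge|c|/2$. Then also $|E^+\cap c|\ge|c|/2$, which means $|E^+\oplus c|\le|E^+|$. So $c$ is one of at most $T$ words determined by $E^+$. For each of these words, safety and (a) give
\[
 L/2\le|E^+\cap c|\le|c|/2+\tfrac12\ln^2n .
\]
Hence $c$ causes a failure only if at most $\frac12\ln^2n$ errors in $E^+\cap c$ were deleted. The number deleted is binomial with mean $\Omega(n^{1/4})$. By Chernoff's bound and a union bound, the conditional failure probability is at most $T\exp(-\Omega(n^{1/4}))=o(1)$.

So $\eps_H(Q,0)$ is at most the right side of~\eqref{eq:safe} plus $o(1)$, which we evaluate by Lemma~\ref{le:clt} at $Q^+$. Since $h_*$ is Lipschitz and $v_*$ is continuous and positive, replacing $Q^+$ by $Q$ changes the result by $o(1)$, uniformly. \hfill$\square$

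\subsection{Proof of Corollaries~\ref{co:code} and~\ref{co:rate}}

By Lemma~\ref{le:series}, $h_*\to h$ and $h_*'\to h'>0$ uniformly on $I$ as $d\to\infty$. Thus $Q^*$ exists and is unique for large $d$.

The function $\eps_H(\cdot,0)$ is continuous, so by~\eqref{eq:main} the point $Q_n$ exists for large $n$ and satisfies
\[
 Q_n=Q^*-\frac{\sqrt{v_*(Q^*)}}{h_*'(Q^*)}\,\frac{\Phi^{-1}(1-\eps)}{\sqrt n}+o(n^{-1/2}).
\]
We have $\leak=m\ln2=\xi_1nh(Q^*)$. Expanding $h$ between $Q^*$ and $Q_n$ gives~\eqref{eq:fit} with the stated $\xi_2$. From~\eqref{eq:star},
\[
 \Big(\frac{\xi_2}{\xi_1}\Big)^2=\frac{v_*}{Q(1-Q)(h_*')^2}=1+\frac{rg_2-r^2Q(1-Q)(g_1')^2}{Q(1-Q)(h_*')^2}
\]
at $Q=Q^*$. By Lemma~\ref{le:series}, the last numerator is $(2+o_d(1))\,rg_1$ and the denominator is $(1+o_d(1))\,v$. Since $rg_1=(\xi_1-1)h>0$, this proves Corollary~\ref{co:code}.

For $Q\ge Q^*$ and $\eps<\frac12$, the quantity $nh_*(Q)+\sqrt{nv_*(Q)}\,\Phi^{-1}(1-\eps)$ exceeds $m\ln2$ by $\Omega(\sqrt n)$. As~\eqref{eq:main} is uniform in $k$, this quantity is the least leakage up to $o(\sqrt n)$. Lemma~\ref{le:series} gives
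\[
 h_*-h=\big(\tfrac12+o_d(1)\big)r\rho^{2d},\qquad v_*-v=-\big(4+o_d(1)\big)\,rd\,Q(1-Q)\,h'(Q)\,\rho^{2d-1}.
\]
Corollary~\ref{co:rate} follows. \hfill$\square$

\section{Comparison with Numerical Results}\label{sec:num}

The codes simulated in~\cite{tmpe} are irregular and of small degree, and ML decoding is out of reach at their lengths. Theorem~\ref{th:main} does not apply to them, so this comparison is only indicative.

Table~\ref{tab} lists the three fits of~\cite{tmpe} for fixed codes of length $10^4$. Beside each is the value of $\xi_2$ obtained from the fitted $\xi_1$ by~\eqref{eq:rel}, with $o_d(1)$ dropped and $h(Q^*)=\leak/(n\xi_1)$. The fits satisfy $\xi_2>\xi_1$, as in Corollary~\ref{co:code}, but by a much wider margin. This suggests, without proving, that most of the observed second-order deficiency is due to the decoder or to the short length.

\begin{table}[h]
\centering
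\caption{Fits of~\cite{tmpe} at $n=10^4$ and the leading-order relation~\eqref{eq:rel}.}\label{tab}
\begin{tabular}{ccc|cc}
leakage (bits) & fitted $\xi_1$ & fitted $\xi_2$ & $Q^*$ & $\xi_2$ from~\eqref{eq:rel}\\ \hline
4000 & 1.07 & 1.41 & 0.072 & 1.11\\
3000 & 1.08 & 1.44 & 0.048 & 1.12\\
2000 & 1.11 & 1.89 & 0.027 & 1.15
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For independent bit flips and random regular matrices of fixed, large degrees, optimal reconciliation obeys a Gaussian law in which $h$ and $v$ are replaced by the tree quantities $h_*$ and $v_*$. This proves the form of the two-parameter approximation of~\cite{tmpe} for these codes. It also shows that a value of $\xi_2$ measured along the waterfall of one code need not apply when the bit error rate is fixed and the rate is adapted.

Three restrictions remain. We have not optimized $d_0$, and our estimates make it far larger than the degrees used in practice. The direct part uses optimal decoding, so for belief propagation we obtain only the lower bound. Finally, Lemma~\ref{le:local} needs every bit to be unreliable by a fixed margin. It therefore does not cover the binary-Gaussian distribution of continuous variable QKD, whose likelihood ratios are unbounded.

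\begin{thebibliography}{99}
\bibitem{bb84} C.~H. Bennett and G.~Brassard. Quantum cryptography: Public key distribution and coin tossing. In \emph{Proc. IEEE Int. Conf. on Computers, Systems and Signal Processing}, 1984.
\bibitem{tmpe} M.~Tomamichel, J.~Martinez-Mateo, C.~Pacher, and D.~Elkouss. Fundamental finite key limits for one-way information reconciliation in quantum key distribution. arXiv:1401.5194.
\bibitem{cek} S.~Chen, M.~Effros, and V.~Kostina. Lossless source coding in the point-to-point, multiple access, and random access scenarios. \emph{IEEE Trans. Inf. Theory}, 66, 2020. arXiv:1902.03366.
\bibitem{gallager} R.~G. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{su} I.~Sason and R.~Urbanke. Parity-check density versus performance of binary linear block codes over memoryless symmetric channels. \emph{IEEE Trans. Inf. Theory}, 49, 2003.
\bibitem{mont05} A.~Montanari. Tight bounds for LDPC and LDGM codes under MAP decoding. \emph{IEEE Trans. Inf. Theory}, 51, 2005.
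\bibitem{gmu} A.~Giurgiu, N.~Macris, and R.~Urbanke. Spatial coupling as a proof technique and three applications. \emph{IEEE Trans. Inf. Theory}, 62, 2016.
\bibitem{mont01} A.~Montanari. Finite-size scaling and metastable states of good codes. In \emph{Proc. Allerton Conference}, 2001.
\bibitem{amru} A.~Amraoui, A.~Montanari, T.~Richardson, and R.~Urbanke. Finite-length scaling for iteratively decoded LDPC ensembles. \emph{IEEE Trans. Inf. Theory}, 55, 2009.
\bibitem{emou} J.~Ezri, A.~Montanari, S.~Oh, and R.~Urbanke. The slope scaling parameter for general channels, decoders, and ensembles. In \emph{Proc. IEEE ISIT}, 2008.
\bibitem{liu} Y.~Liu and M.~Effros. Finite-blocklength and error-exponent analyses for LDPC codes in point-to-point and multiple access communication. In \emph{Proc. IEEE ISIT}, 2020.
\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inf. Theory}, 56, 2010.
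\bibitem{dob} R.~L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. \emph{Amer. Math. Soc. Transl. Ser.~2}, 177, 1996.
\bibitem{km} S.~Kudekar and N.~Macris. Decay of correlations for sparse graph error correcting codes. \emph{SIAM J. Discrete Math.}, 25, 2011.
\bibitem{jkp} M.~Jenssen, P.~Keevash, and W.~Perkins. Algorithms for \#BIS-hard problems on expander graphs. \emph{SIAM J. Comput.}, 49, 2020.
\bibitem{ddrt} T.~Debris-Alazard, L.~Ducas, N.~Resch, and J.-P. Tillich. Smoothing codes and lattices: Systematic study and new bounds. \emph{IEEE Trans. Inf. Theory}, 69, 2023.
\bibitem{br} P.~Baldi and Y.~Rinott. On normal approximations of distributions in terms of dependency graphs. \emph{Ann. Probab.}, 17, 1989.
\bibitem{psw} F.~Pernice, O.~Sprumont, and M.~Wootters. List-decoding capacity implies capacity on the $q$-ary symmetric channel. In \emph{Proc. ACM STOC}, 2025.
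\end{thebibliography}

\end{document}
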